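# The Computational Limit of Transferability with Learned Features in Multi-source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferability of a collection of source tasks can be measured by the testing loss of their best weighted combination. With fixed features, the best weights solve a quadratic program, but practical algorithms learn the features together with the weights. This paper determines how much of the resulting transferability can be realized in polynomial time, in the factorization model of Tong, Xu, Huang and Zheng. Suppose that some weights give testing loss $\varepsilon$, and that the weighted training problem has spectral gap $\gamma$ with $m$ nearly tied directions. Outside a lower-order statistical term, exhaustive search attains loss $O(\varepsilon)$ from $n$ target samples. We give a polynomial-time algorithm with loss $O(\varepsilon+\min\{\varepsilon/\gamma,\ m\log n/n\})$, based on a convex transferability measure. We then prove that this trade-off is optimal among polynomial-time learners, up to logarithms in its last term, if sparse noisy parities are hard to learn. Under standard cryptographic assumptions, sources that can be combined into an almost perfect model may be almost useless to every efficient learner, even when only one feature is learned.

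## 1 Introduction

Multi-source transfer learning trains a model on a weighted combination of datasets, and its central design question is how to choose the weights. Tong, Xu, Huang and Zheng [1] proposed the optimal weights as a measure of transferability, and expressed the testing loss through task similarity, sample sizes and model complexity. Their analysis fixes the features, so that the trained model is linear in the weights. Their algorithm, however, also trains the features. The trained model then depends nonlinearly on the weights, and the analysis no longer applies. This leaves a basic question: if some weighting of the sources produces good features, can an efficient learner do comparably well?

In this paper, we answer this question for the factorization model of [1]. The answer involves a fourth factor, the spectrum of the weighted training problem. With unlimited computation, a small spectral gap costs only a logarithm. In polynomial time, the learner must either multiply the best testing loss by the inverse gap, or relearn all nearly tied directions from target samples.

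Our contributions are the following.

- We introduce a transferability measure for learned features that is convex in the weights, and show that it stays convex when it rewards a spectral gap.
- We develop a polynomial-time algorithm that competes with all weights at a $1/n$ rate. The target need not belong to the model or be a mixture of the sources.
- We prove a matching lower bound for all polynomial-time learners, including those that do not use weights. It holds with one feature, identical marginals and exactly known sources, under the hardness assumptions of Section 4.

All proofs are given in the supplementary material after the references.

## 2 Problem Formulation and Analysis

Let $\mathcal X,\mathcal Y$ be finite, let $D=\max\{|\mathcal X|,|\mathcal Y|\}$, and let $\mathcal A$ be the set of probability vectors on $\{1,\dots,k\}$. For a matrix $M$, write $\|M\|$ for the Frobenius norm and $\|M\|_{\rm op}$ for the operator norm. Its singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros, and $[M]_d$ is its singular value decomposition truncated to $d$ terms.

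### 2.1 Transferability with Learned Features

Fix a known positive product distribution $R=P_XP_Y$. In [1], this is the product of the target marginals. We represent a table $Q$ on $\mathcal X\times\mathcal Y$ by the matrix with entries $(Q-R)/\sqrt R$. The referenced $\chi^2$-distance $\sum(Q-Q')^2/R$ then becomes the squared Frobenius distance.

Let $B$ represent the target distribution $P^{(0)}$, from which we observe $n$ i.i.d. samples. Let $M_1,\dots,M_k$ represent the empirical distributions of the sources. We condition on the source samples, so these are fixed matrices. Separately held target samples may also be listed as a source. Put

$$M_\alpha=\sum_{i=1}^k\alpha_iM_i,\qquad J=\sum_{i=1}^k\|M_i\|^2 .$$

The factorization models $P_X(x)P_Y(y)(1+\boldsymbol f^{\rm T}(x)\boldsymbol g(y))$ with $d$ features are represented by the matrices $W$ of rank at most $d$. The training loss of [1, Eq. (17)] is $\sum_i\alpha_i\|M_i-W\|^2$. It differs from $\|M_\alpha-W\|^2$ by a term free of $W$, so training both $\boldsymbol f$ and $\boldsymbol g$ returns $[M_\alpha]_d$.

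**Definition 1.** *The testing loss of the weights $\alpha$, and the averaged gaps of a matrix $M$, are*

$$L(\alpha)=\big\|[M_\alpha]_d-B\big\|^2,\qquad \Gamma_j(M)=\sigma_d^2(M)-\frac1j\sum_{l=d+1}^{d+j}\sigma_l^2(M),\quad j\ge1 .$$

Thus $\Gamma_1$ is the usual spectral gap, and $\Gamma_j$ is nondecreasing in $j$. The loss of an arbitrary estimate $\hat B$ is $\|\hat B-B\|^2$. Throughout, we assume

$$P^{(0)}\le bR,\qquad \sigma_d(B)\ge\sigma>0,\qquad \max_i\|M_i\|_{\rm op}\le K. \tag{1}$$

The last condition holds with $K=1$ for all sources with marginals $P_X,P_Y$. The first gives $\|B\|^2\le b$, and hence $d\le b/\sigma^2$. The letter $C$ denotes constants depending only on $(b,\sigma,K)$.

Without a limit on computation, the best testing loss is attainable.

**Proposition 2.** *For every $\gamma>0$, exhaustive search over a grid of weights gives an estimate that satisfies, with probability at least $0.9$,*

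$$\|\hat B-B\|^2\le C\left[\inf_{\alpha:\,\Gamma_1(M_\alpha)\ge\gamma}L(\alpha)+\frac{k\log(2+Jkn/\gamma)}{n}\right].$$

The gap appears only inside a logarithm, but the grid has size exponential in $k$.

### 2.2 A Convex Transferability Measure

The testing loss asks how close the trained model is to the target. We instead ask how well a target model $W$ fits the weighted training data.

**Definition 3.** *For $W$ of rank at most $d$, its training regret on $M$ is*

$$\Delta_W(M)=\|M-W\|^2-\|M-[M]_d\|^2=\|[M]_d\|^2-2\langle M,W\rangle+\|W\|^2 .$$

Let $P,Q$ be orthogonal projections of rank $d$ with $PW=W=WQ$. Let $P_j,Q_j$ project onto the first $d+j-1$ left and right singular vectors of $M$, or onto the whole space if it has smaller dimension.

**Theorem 4.** *The training regret has the following properties.*

*(a) For $0\le\theta\le1/2$, the function $M\mapsto\Delta_W(M)-\theta\,\Gamma_j(M)$ is convex.*

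*(b) We have $\Delta_W(M)\le3\|[M]_d-W\|^2$ and $\Gamma_1(M)\|[M]_d-W\|^2\le4\|M\|_{\rm op}^2\Delta_W(M)$.*

*(c) Both $\|PM-W\|^2$ and $\|MQ-W\|^2$ are at most $\Delta_W(M)$.*

*(d) We have $\Gamma_j(M)\,\|W-P_jWQ_j\|^2\le2\|W\|_{\rm op}^2\Delta_W(M)$.*

By (d), the ratio $\Delta_W/\Gamma_j$ bounds the part of the target missed by the leading $d+j-1$ features of the mixture. By (a), this ratio can be driven down by convex programming, although neither $L$ nor $-\Gamma_j$ need be convex. We use it as the transferability measure for learned features.

## 3 Transfer Learning Algorithm

The target enters $\Delta_W$ through the inner products $\langle M_i,W\rangle$. Replacing these by sample averages would give an error of order $n^{-1/2}$. The algorithm therefore first finds rough features, and uses them to build a low-rank estimate whose leading error can be controlled by Theorem 4(c).

It uses two routines from Lemma 7. A *block fit* estimates the restriction of $B$ to given left and right subspaces. A *selection* picks a nearly best matrix from a list.

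**Algorithm 1** Multi-source Transfer with Learned Features

1. Split the target sample into six batches of size $\lfloor n/6\rfloor$.
2. Take the spans of the eigenvectors of $\sum_iM_iM_i^{\rm T}$ and $\sum_iM_i^{\rm T}M_i$ with eigenvalues above $(\sigma/10)^2$. Make a block fit on these spaces with one batch. Let $U,V$ contain its first $d$ left and right singular vectors.
3. Let $B_1,B_2,B_3$ represent the empirical distributions of three more batches. Set
$$\tilde W=B_1V\,(U^{\rm T}B_3V)^{-1}\,U^{\rm T}B_2 .$$
4. For all powers of two $j\in[1,2n]$ and $\theta\in[1/n,1/2]$, solve to accuracy $1/n$ the convex program
$$\min_{\alpha\in\mathcal A}\ \|[M_\alpha]_d\|^2-\theta\,\Gamma_j(M_\alpha)-2\langle M_\alpha,\tilde W\rangle . \tag{2}$$
5. For each solution $\hat\alpha$, use the fifth batch to make a block fit on the first $d+j-1$ singular vectors of $M_{\hat\alpha}$. Truncate the fit to rank $d$.
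6. Use the last batch to select among these matrices and the zero matrix.

If step 2 or 3 is undefined, the algorithm returns zero. It uses only singular value decompositions and $O(\log^2n)$ convex programs, and so runs in polynomial time.

**Theorem 5.** *Assume (1), and let $n\ge Ct\log t$ with $t=2+\min\{D,J\}$. With probability at least $0.9$, Algorithm 1 returns a model with $d$ features such that*

$$\|\hat B-B\|^2\le C\inf_{\alpha\in\mathcal A,\ j\ge1}\left[\frac{L(\alpha)+\xi}{\Gamma_j(M_\alpha)}+\frac{j\log n}{n}\right],\qquad \xi=\frac{k+\sqrt J}{n}. \tag{3}$$

The index $j$ divides the work between the sources and the target. At $j=1$, the features come entirely from the sources, at the cost of the inverse gap. Larger $j$ leaves more directions to be resolved by target samples.

For example, $j=|\mathcal Y|$ gives $\Gamma_j=\sigma_d^2(M_\alpha)$, which is at least $\sigma^2/4$ whenever $L(\alpha)\le\sigma^2/4$. Since $J\le kK^2|\mathcal Y|$, the loss is at most

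$$C\left[\inf_\alpha L(\alpha)+\frac{k+|\mathcal Y|\log n}{n}\right],$$

whatever the gap and the size of $\mathcal X$. With few labels, the transferability of learned features is therefore efficiently attainable up to a constant factor.

## 4 Computational Limits

We now show that the trade-off in (3) is necessary. A *learner* is any randomized algorithm that receives the source tables and the target sample, and outputs a matrix. We use either of two standard assumptions.

**Assumption A (sparse noisy parity).** For every $c$, there is a constant $s$ such that no randomized circuits of size $N^c$ solve the following problem for all large $N$ and all $S\subseteq[N]$ of size $s$. The input consists of independent uniform points $\mathbf a\in\{\pm1\}^N$ with labels $\prod_{i\in S}a_i$, each flipped independently with probability $1/4$. The task is to predict the noiseless label of a fresh point with probability $2/3$.

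**Assumption B (pseudorandom functions).** Some pseudorandom function family, secure against polynomial-size circuits, is computable from its key and input in $\mathsf{NC}^1$.

The known algorithms for the first problem take time $N^{\Omega(s)}$; see [17]. Assumption B follows from the hardness of factoring Blum integers, or from the decisional Diffie–Hellman assumption [18].

**Theorem 6.** *Fix $\delta>0$, $a\ge1$, and a polynomial-time learner. Under Assumption A, the following holds with a constant $c>0$. Under Assumption B, it holds with $c=m^{-\delta}$.*

*Let $n,\varepsilon,\gamma$ be sequences indexed by $m$, with $n,1/\varepsilon,1/\gamma\le m^a$ and $\gamma\le c$. For infinitely many $m$, there is an instance such that:*

*(i) $d=1$, $k\le m^\delta$ and $m\le D\le m/c$. All tasks are positive distributions with uniform marginals, and (1) holds with $(b,\sigma,K)=(5/4,1/16,1)$.*

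*(ii) Some $\alpha$ satisfies $L(\alpha)\le\varepsilon$, $\Gamma_1(M_\alpha)\ge\gamma$ and $\Gamma_{4m}(M_\alpha)\ge c$.*

*(iii) With probability more than $0.1$, the learner's output satisfies*

$$\|\hat B-B\|^2\ge c\,\min\left\{\frac\varepsilon\gamma,\ \frac{\min\{1,m/n\}}{\log^2m}\right\}.$$

To compare the results, consider instances satisfying (i) and (ii). Take $n\ge CD\log D$ and $\xi+k\log m/n\le\varepsilon\le m/n$, and apply (3) with $j=1$ and $j=4m$.

| Learner | Loss, up to constants |
|---|---|
| Exhaustive search | at most $\varepsilon$ |
| Algorithm 1 | at most $\min\{\varepsilon/\gamma,\ m\log n/n\}$ |
| Any polynomial-time learner, under Assumption A | at least $\min\{\varepsilon/\gamma,\ m/(n\log^2m)\}$ on some instance |

Hence the inverse gap is, in order, the exact price of efficient computation. The constant in the last row may depend on the learner's running-time exponent, but not on $\gamma$.

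For an extreme case, take $\varepsilon=\gamma=m^{-10}$ and $n\le m^{10}$ under Assumption B. The best weights are then almost perfect, and exhaustive search has loss $O(m^\delta\log m/n)$. Every efficient learner has loss at least $m^{-3\delta}\min\{1,D/n\}$ on some such instance. Ignoring the sources already gives loss $O(\min\{1,D\log D/n\})$ by a truncated block fit, because the constructed targets have rank one. Almost all of the transferability is therefore computationally inaccessible.

## 5 Related Work

**Optimal Weights for Transfer Learning.** Weighted training was analyzed through generalization bounds in [2], and through exact testing losses in [1]. The latter approach has been extended to sources in a shrinking neighborhood of the target parameter [3]. Data-driven weights for mean estimation are studied in [4], and the statistical cost of unknown source biases in [5]. The obstruction in Theorem 6 is of a different kind, since it disappears with unlimited computation.

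**Searching over Data Mixtures.** Mansour et al. [6] select among models trained on a cover of the simplex, and Wegel et al. [7] refine such covers geometrically. Proposition 2 is an instance of this approach. MixMin [8] obtains a convex problem in the limit of Bayes-optimal model classes, while gradient methods such as [9] optimize the weights directly. Spectral truncation has also been used to model data mixing laws [10]. To our knowledge, matching polynomial-time upper and lower bounds were not previously known when the features depend on the weights.

**Techniques.** The training regret is a suboptimality loss from inverse optimization [11], closely related to Fenchel–Young losses [12], and its convexity is standard. Inverse optimization with noisy data is NP-hard in general [13]. That result concerns fitting parameters, whereas Theorem 6 bounds the loss of arbitrary estimates. Step 3 of Algorithm 1 uses the generalized Nyström formula [14].

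Our lower bound follows the cryptographic approach of [15]. It combines Kitaev's clock construction [16], Barrington's theorem [19], and a sampling step in the spirit of rejection kernels [20]. The new ingredients are the convex gap reward, its $1/n$ analysis, and an embedding into source distributions that amplifies a hidden computation by the inverse gap.

## 6 Conclusion

When features are learned, the transferability offered by the best weights can far exceed what an efficient learner can use. We characterized the difference through the spectrum of the weighted training problem, and gave a convex algorithm that attains the efficient limit. The analysis assumes a known reference distribution and condition (1). It does not determine whether the term $\sqrt J/n$ or the minimum sample size in Theorem 5 can be reduced.

## References

[1] X. Tong, X. Xu, S.-L. Huang, L. Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. *NeurIPS*, 2021.

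[2] S. Ben-David et al. A theory of learning from different domains. *Machine Learning*, 2010.

[3] Q. Zhang et al. Unified optimization of source weights and transfer quantities in multi-source transfer learning: An asymptotic framework. arXiv:2601.10779.

[4] G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[5] A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

[6] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

[7] T. Wegel, F. Di Gennaro, G. So, F. Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997.

[8] A. Thudi et al. MixMin: Finding data mixtures via convex minimization. *ICML*, 2025.

[9] H. Tan et al. FastMix: Fast data mixture optimization via gradient descent. arXiv:2606.14971.

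[10] R. Dai, S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167.

[11] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn. Data-driven inverse optimization with imperfect information. *Mathematical Programming*, 2018.

[12] M. Blondel, A. Martins, V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

[13] A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.

[14] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[15] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.

[16] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[17] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.

[18] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM*, 2004.

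[19] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

[20] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

# Supplementary Material

## A Proof of Theorem 4

Write $\sigma_l=\sigma_l(M)$ and $\Delta=\Delta_W(M)$.

**Part (a).** Up to an affine function of $M$, the function equals $\sum_lw_l\sigma_l^2$. Here $w_l=1$ for $l<d$, $w_d=1-\theta$, $w_l=\theta/j$ for $d<l\le d+j$, and $w_l=0$ afterwards. These weights are nonincreasing. The sum is therefore a nonnegative combination of the functions

$$\|[M]_t\|^2=\max_{\Pi}\|\Pi M\|^2,$$

where $\Pi$ ranges over orthogonal projections of rank at most $t$. Each of these functions is convex.

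**Parts (c) and (d).** Let $(u_l)$ be a full basis of left singular vectors, and put $p_l=\|Pu_l\|^2$. Then $0\le p_l\le1$ and $\sum_lp_l=d$. Since $\|M-W\|^2=\|PM-W\|^2+\|M\|^2-\|PM\|^2$,

$$\Delta=\|PM-W\|^2+\sum_{l\le d}\sigma_l^2(1-p_l)-\sum_{l>d}\sigma_l^2p_l\ge\|PM-W\|^2+\sum_{l>d}(\sigma_d^2-\sigma_l^2)p_l .$$

For $l\ge d+j$ we have $\sigma_d^2-\sigma_l^2\ge\Gamma_j$. Hence

$$\Delta\ge\|PM-W\|^2+\Gamma_j\|(I-P_j)P\|^2, \tag{4}$$

and the transposed inequality holds as well. This proves (c). Part (d) follows from

$$\|W-P_jWQ_j\|^2\le\|(I-P_j)PW\|^2+\|WQ(I-Q_j)\|^2 .$$

**Part (b).** We have $[M]_d=P_1M$ and $\|P-P_1\|^2=2\|(I-P_1)P\|^2$. Therefore

$$\|[M]_d-W\|^2\le2\|PM-W\|^2+4\sigma_1^2\|(I-P_1)P\|^2 .$$

Together with (4) and $\Gamma_1\le\sigma_1^2$, this gives the second inequality.

For the first, put $E=M-[M]_d$ and $e=\|[M]_d-W\|$, so that $\Delta=e^2-2\langle E,W\rangle$. We may assume $\sigma_d>0$, since otherwise $E=0$. As $E=(I-P_1)E(I-Q_1)$,

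$$|\langle E,W\rangle|\le\sigma_{d+1}\,\|(I-P_1)P\|\,\|W(I-Q_1)\| .$$

The last factor is at most $e$. The projections $P$ and $P_1$ have equal rank, so

$$\|(I-P_1)P\|=\|(I-P)P_1\|\le\|(I-P)[M]_d\|/\sigma_d\le e/\sigma_d .$$

Thus $|\langle E,W\rangle|\le e^2$. ∎

## B Estimation Routines and Proof of Proposition 2

If $B'$ represents the empirical distribution of $n$ target samples, then $\mathbb EB'=B$. The bound $P^{(0)}\le bR$ gives

$$\mathbb E\langle A,B'-B\rangle^2\le b\|A\|^2/n\qquad\text{for every fixed matrix }A. \tag{5}$$

**Lemma 7.** *Each of the following can be done in polynomial time from $n$ target samples, with probability at least $0.99$.*

*(Block fit.) Given orthogonal projections $\Pi,\Pi'$ of rank at most $t$, find $T=\Pi T\Pi'$ with $\|T-\Pi B\Pi'\|_{\rm op}^2\le Ct\log(2t)/n$.*

*(Selection.) Given a list of $S$ matrices, where $n\ge C\log(2S)$, find one whose loss is at most $C$ times the sum of the smallest loss and $\log(2S)/n$.*

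*Proof.* For the block fit, take orthonormal bases $U,V$ of the two ranges. For a sample $(x,y)$, put

$$Z=\frac{(U^{\rm T}e_x)(V^{\rm T}e_y)^{\rm T}}{\sqrt{P_X(x)P_Y(y)}} .$$

Then $\mathbb EZ$ equals $U^{\rm T}BV$ plus a known matrix. Since $P^{(0)}\le bP_XP_Y$,

$$\|\mathbb EZZ^{\rm T}\|_{\rm op},\ \|\mathbb EZ^{\rm T}Z\|_{\rm op}\le bt,\qquad \mathbb E\|Z\|^2\le bt^2,\qquad \mathbb E(u^{\rm T}Zv)^2\le b$$

for all unit vectors $u,v$.

Replace $Z$ by zero whenever $\|Z\|>\tau=\sqrt{tn/\log(2t)}$. By the Cauchy–Schwarz and Markov inequalities, this changes the mean by at most $bt/\tau$ in operator norm. The matrix Bernstein inequality [21], with norm bound $2\tau$ and variance bound $bt$, places the sample average within

$$C\left(\sqrt{bt\log(2t)/n}+\tau\log(2t)/n\right)$$

of its mean with probability $0.99$. All these terms have the required order.

For selection, consider the at most $S^2$ unit directions $A$ joining two listed matrices. By (5), medians of $O(\log 2S)$ batch means estimate all the values $\langle A,B\rangle$ within $\eta=C\sqrt{\log(2S)/n}$, with probability $0.99$. Choose the matrix $\hat T$ whose largest discrepancy from these estimates is smallest. For any listed $T$, the direction joining $T$ to $\hat T$ gives $\|\hat T-T\|\le2(\|T-B\|+\eta)$. ∎

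*Proof of Proposition 2.* Let $W=[M']_d$. The inequality $\|M'-W\|\le\|M'-[M]_d\|$ implies $\Delta_W(M)\le2\|M-M'\|\,\|[M]_d-W\|$. Theorem 4(b) then yields

$$\|[M']_d-[M]_d\|\le8\|M\|_{\rm op}^2\,\|M-M'\|/\Gamma_1(M).$$

Use the weights whose entries are multiples of $1/G$, where $G=1+\lceil\sqrt{Jkn}/\gamma\rceil$. There are at most $(G+1)^k$ of them. Every $\alpha$ has a grid neighbor $\alpha'$ with $\|M_\alpha-M_{\alpha'}\|\le\gamma/\sqrt n$. If $\Gamma_1(M_\alpha)\ge\gamma$, it follows that $L(\alpha')\le2L(\alpha)+C/n$.

Apply selection to the models trained on the grid. If $n$ is too small for selection, the zero matrix satisfies the bound. ∎

## C Proof of Theorem 5

Fix $(\alpha,j)$ attaining the infimum in (3) within a factor of two. Write $M=M_\alpha$, $L=L(\alpha)$ and $\eta=\sigma/10$.

The zero matrix is a candidate and has loss at most $b$. The claim therefore follows from selection alone whenever the bracket in (3) exceeds a fixed positive constant. Since $\Gamma_j\le K^2$, we may assume $L\le\eta^2$ and $j\le n$. We round $j$ up to a power of two, which does not decrease $\Gamma_j$.

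We will use six events, each with conditional failure probability at most $0.01$.

**Step 1: rough features.** Let $\Pi,\Pi'$ be the projections in step 2 of the algorithm. Their ranks are at most $\min\{D,J/\eta^2\}$. For every $i$ we have $\|(I-\Pi)M_i\|_{\rm op}\le\eta$. The same bound holds for $M$, and for $[M]_d=MQ_1$.

Thus $\|(I-\Pi)B\|_{\rm op}\le2\eta$, and similarly on the right. It follows that $\sigma_d(\Pi B\Pi')\ge6\eta$. By the assumption on $n$, the block fit has error at most $\eta$. Its $d$th singular value is then at least $5\eta$, so

$$H=U^{\rm T}BV\quad\text{satisfies}\quad\sigma_d(H)\ge4\eta .$$

**Step 2: a low-rank proxy for the target.** Put $\Omega=BVH^{-1}U^{\rm T}$ and $W=\Omega B$. Then $W$ has rank $d$, and $\|\Omega\|_{\rm op},\|W\|_{\rm op}\le C$.

Write $B=[B]_d+E$, where $\|E\|^2\le L$ by the optimality of $[B]_d$. Since $\sigma_d([B]_dV)\ge3\eta$, we have $[B]_d=[B]_dVZ$ for a matrix $Z$ with $\|Z\|_{\rm op}\le C$. The identity $(I-\Omega)BV=0$ now gives

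$$B-W=(I-\Omega)B=(I-\Omega)E\,(I-VZ).$$

Using Theorem 4(b) for the second bound, we obtain

$$\|B-W\|^2\le CL,\qquad \Delta_W(M)\le CL. \tag{6}$$

**Step 3: the error in the objective.** By (5) and Markov's inequality, $\hat H=U^{\rm T}B_3V$ satisfies $\|\hat H-H\|^2\le C/n$. Condition on this event, and put $G=V\hat H^{-1}U^{\rm T}$. Since $n\ge C$, we have $\|G\|\le C$ and $\|BGB-W\|^2\le C/n$.

With $E_i=B_i-B$, decompose $\tilde W-W=N_1+N_2$, where

$$N_1=(BGB-W)+E_1GB+BGE_2,\qquad N_2=E_1GE_2 .$$

Let $P,Q$ project onto the column and row spaces of $W$. These are the column space of $BV$ and the row space of $U^{\rm T}B$. The orthogonal projection $\mathcal T(A)=PA+(I-P)AQ$ therefore fixes $N_1$. By Theorem 4(c), every matrix $M'$ satisfies

$$\|\mathcal T(M'-W)\|^2\le2\Delta_W(M'). \tag{7}$$

By (5), $\mathbb E\langle A,N_1\rangle^2\le C\|A\|^2/n$ for every fixed $A$. Markov's inequality then shows that the projection of $N_1$ onto the span of $\mathcal T(M_1),\dots,\mathcal T(M_k)$ has squared norm at most $Ck/n$.

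The matrices $E_1$ and $E_2$ are independent. Applying (5) first to $E_1$, and then to each entry of $GE_2M_i^{\rm T}$, gives

$$\mathbb E\langle M_i,N_2\rangle^2\le\frac Cn\,\mathbb E\|GE_2M_i^{\rm T}\|^2\le\frac{C\|M_i\|^2}{n^2}.$$

Summing over $i$ and using Markov's inequality, we get $\max_i|\langle M_i,N_2\rangle|\le C\sqrt J/n$.

On these events, (7) shows that every mixture $M'$ satisfies

$$\begin{aligned}2\langle M'-M,\tilde W-W\rangle&\le C\sqrt{k/n}\left(\sqrt{\Delta_W(M')}+\sqrt{\Delta_W(M)}\right)+C\sqrt J/n\\&\le\tfrac12\Delta_W(M')+\tfrac12\Delta_W(M)+C\xi .\end{aligned} \tag{8}$$

**Step 4: the selected mixture.** The objective (2) equals

$$\Delta_W(M_\alpha)-\theta\Gamma_j(M_\alpha)-2\langle M_\alpha,\tilde W-W\rangle-\|W\|^2 .$$

Let $\hat M$ be the mixture it returns. Comparing $\hat M$ with $M$, and using (6) and (8), gives

$$\tfrac12\Delta_W(\hat M)-\theta\Gamma_j(\hat M)<C_1(L+\xi)-\theta\Gamma_j(M)$$

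for a constant $C_1\ge K^2$.

Let $\theta$ be the smallest power of two that is at least $C_1(L+\xi)/\Gamma_j(M)$. Then $\theta\ge1/n$. We may assume $\theta\le1/2$, since otherwise the bracket in (3) exceeds a constant. For this $\theta$, we have $0\le\Delta_W(\hat M)<2\theta\Gamma_j(\hat M)$. Theorem 4(d), with the projections $P_j,Q_j$ of $\hat M$, yields

$$\|W-P_jWQ_j\|^2\le C\theta. \tag{9}$$

**Step 5: refitting.** Let $T$ be the corresponding block fit, and put $W'=P_jWQ_j$. By Lemma 7 and (6),

$$\|T-W'\|_{\rm op}^2\le C(L+j\log n/n).$$

Since $W'$ has rank at most $d$, we have $\|[T]_d-W'\|\le2\sqrt{2d}\,\|T-W'\|_{\rm op}$. Together with (6) and (9), this shows that $[T]_d$ satisfies (3). Selection among $O(\log^2n)$ candidates preserves the bound. ∎

## D Proof of Theorem 6

We encode a keyed function in the sources, so that the correct weights make the learned feature carry out its computation. The target contains the outputs of this computation and none of its intermediate states.

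A *program* has inputs $u\in[m]$, a key $z\in[N]^s$, length $\ell$ and width $w$. For each $u$ and each $t\in[\ell]$, it specifies an index $i(u,t)\in[s]$ and signed $w\times w$ permutation matrices $U_{u,t}(\zeta)$, $\zeta\in[N]$. It computes $F_z:[m]\to\{\pm1\}$ if

$$U_{u,\ell}(z_{i(u,\ell)})\cdots U_{u,1}(z_{i(u,1)})\,e_1=F_z(u)\,e_1 .$$

### D.1 Construction of the Tasks

For each $u$, create the internal nodes $(u,t,p)$, with $0\le t\le\ell$ and $p\in[w]$, and one output node $(u,{\rm out})$. This gives a set $\mathcal V$ of $mq$ nodes, where $q=w(\ell+1)+1$.

Let $\mathcal X=\mathcal Y$ consist of the triples $(v,\tau,\beta)\in\mathcal V\times\{\pm1\}^2$, and let $R$ be uniform. We identify the matrix representing a distribution with the operator on $L^2(P_X)$ whose kernel is its density relative to $R$, minus one. The functions

$$\varphi_*=\beta,\qquad \varphi_v=\sqrt{mq}\;\tau\,\mathbf 1_v\quad(v\in\mathcal V)$$

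are orthonormal. Fix $\kappa,h\in(0,1]$, and put $\rho=1/16$ and $\mu=\kappa h/\sqrt{mq}$.

**Sources.** There is one source for each $(i,\zeta)\in[s]\times[N]$. For this source, define a symmetric matrix $H$ on $\mathbb R^{\mathcal V}$ by

$$\psi^{\rm T}H\psi=\sum_u\Big[\|\psi_{u,0}\|^2+(\psi_{u,\ell,1}-\kappa\psi_{u,\rm out})^2+\sum_{t:\,i(u,t)=i}\|\psi_{u,t}-U_{u,t}(\zeta)\psi_{u,t-1}\|^2\Big]. \tag{10}$$

Here $\psi_{u,t}\in\mathbb R^w$. We need two variants of $H$:

- $H^+$ replaces each $U_{u,t}(\zeta)$ by its entrywise absolute value.
- $\tilde H$ has an extra coordinate $\psi_*$, and replaces $\|\psi_{u,0}\|^2$ by $\|\psi_{u,0}-\mu\psi_*e_1\|^2$.

All three matrices are positive semidefinite. Absolute row sums give $\|H\|_{\rm op},\|H^+\|_{\rm op}\le4$. Since $\mu^2m\le1$, we also have $\|\tilde H\|_{\rm op}\le6$.

Put $A=\rho(I-H/8)$ and $A^+=\rho(I-H^+/8)$. Then $A^+$ is the entrywise absolute value of $A$. The last sum in (10) contributes nothing to $H^+\mathbf 1$. Hence $r=\mathbf 1-A^+\mathbf 1$ is the same for every source, and its entries lie in $[7/8,1]$. Let $\bar r$ be their average, and let $\chi_v$ indicate that $v$ has the form $(u,0,1)$.

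The density of the source at $((v,\tau,\beta),(v',\tau',\beta'))$, relative to $R$, is defined as

$$mq\,(A^+_{vv'}+\tau\tau'A_{vv'})+\frac{r_vr_{v'}}{\bar r}+\rho\Big(1-\frac{\mu^2m}8\Big)\beta\beta'+\frac{\rho\kappa h}8\big(\beta\tau'\chi_{v'}+\beta'\tau\chi_v\big).$$

This is at least $49/64-1/16-1/64>0$, and its average over either argument is one. It is therefore a positive distribution with uniform marginals.

The operator with this density as its kernel splits into three orthogonal parts:

- On the span of $\varphi_*$ and the $\varphi_v$, it is $\rho(I-\tilde H/8)$.
- On functions of $v$ alone, it is $A^++rr^{\rm T}/(\mathbf 1^{\rm T}r)$.
- On the remaining functions, it is zero.

The source matrix is obtained by removing the eigenvalue one of the constant function.

**Target.** For a key $z$, let

$$f_z=\varphi_*+\frac h{\sqrt{mq}}\sum_uF_z(u)\,\varphi_{u,\rm out}.$$

This function equals $\beta+h\tau F_z(u)$ at the output node of $u$, and equals $\beta$ at internal nodes. It has mean zero, $|f_z|\le2$, and $\|f_z\|^2=1+h^2/q$. The target density is

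$$1+\rho\,f_z(x)f_z(y)/\|f_z\|^2 .$$

It lies in $[3/4,5/4]$ and has uniform marginals. Its matrix $B$ has rank one, with $\sigma_1(B)=\rho$.

### D.2 The Correct Weights

**Lemma 8.** *Let $\alpha$ put weight $1/s$ on each source $(i,z_i)$, and let $\nu=1/(s(\ell+2)^2)$. Then*

$$L(\alpha)\le\kappa^2h^2,\qquad\Gamma_1(M_\alpha)\ge\rho^2\nu\kappa^2/8,\qquad\Gamma_{4m}(M_\alpha)\ge\rho^2\nu/16 .$$

*Proof.* A subscript $\alpha$ denotes the weighted average over the sources.

For each $u$, the form $H_\alpha$ contains $\ell+2$ squared residuals, each with coefficient at least $1/s$. Let $S_u$ be their unweighted sum. The matrices $U_{u,t}$ are orthogonal. By the triangle and Cauchy–Schwarz inequalities, each of $\|\psi_{u,0}\|^2,\dots,\|\psi_{u,\ell}\|^2$ and $\kappa^2\psi_{u,\rm out}^2$ is at most $(\ell+2)S_u$. Therefore

$$\psi^{\rm T}H_\alpha\psi\ge\nu\left(\|\psi_{\rm internal}\|^2+\kappa^2\|\psi_{\rm out}\|^2\right). \tag{11}$$

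The same argument applies to $H_\alpha^+$.

Define a vector $\psi^z$ by

$$\psi^z_*=1,\qquad\psi^z_{u,0}=\mu e_1,\qquad\psi^z_{u,t}=U_{u,t}(z_{i(u,t)})\psi^z_{u,t-1},\qquad\psi^z_{u,\rm out}=\mu F_z(u)/\kappa .$$

All its residuals in $\tilde H_\alpha$ vanish, so it is an eigenvector of $M_\alpha$ with eigenvalue $\rho$.

On the hyperplane $\psi_*=0$, the form $\tilde H_\alpha$ equals $H_\alpha$. By (11) and the Courant–Fischer theorem, all other eigenvalues of $\rho(I-\tilde H_\alpha/8)$ are at most $\rho(1-\nu\kappa^2/8)$. At most $m$ of them exceed $\rho(1-\nu/8)$.

The eigenvalues of $A^+_\alpha$ obey these same two bounds. By rank-one interlacing, so do those of $A_\alpha^++rr^{\rm T}/(\mathbf 1^{\rm T}r)$, apart from its eigenvalue one. All blocks are positive semidefinite, so

$$\sigma_1(M_\alpha)=\rho,\qquad\sigma_2(M_\alpha)\le\rho(1-\nu\kappa^2/8),\qquad\sigma_{2m+2}(M_\alpha)\le\rho(1-\nu/8).$$

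This proves both gap bounds.

Finally, $\psi^z-f_z$ is orthogonal to $f_z$ and has squared norm $\mu^2m(\ell+1)\le\kappa^2h^2$. Hence

$$L(\alpha)=2\rho^2\left(1-\|f_z\|^2/\|\psi^z\|^2\right)\le\kappa^2h^2 .\qquad∎$$

### D.3 From Transfer to Prediction

**Lemma 9.** *Let $m\ge300$ and $h^2\le c_0\min\{1,m/n\}/\log^2m$, where $c_0$ is a small absolute constant. From a learner, one can construct a predictor with polynomial overhead and the following property.*

*The predictor receives the program, a uniform $u_*\in[m]$, and the values $F_z(u)$ for $u\ne u_*$, each flipped independently with probability $1/4$. If the learner has loss at most $\rho^2h^2/(200q)$ with probability at least $0.9$ on the instance with key $z$, then the predictor outputs $F_z(u_*)$ with probability at least $2/3$.*

*Proof.* First suppose that a noisy value $\tilde F(u)$ is available for every $u$. The sources can be computed from the program. We show how to simulate the target sample.

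For a uniform sign $\iota$, the target density equals

$$\mathbb E_\iota\left[\Big(1+\frac{\iota f_z(x)}4\Big)\Big(1+\frac{\iota f_z(y)}{4\|f_z\|^2}\Big)\right].$$

After drawing one sign per sample, we therefore need $2n$ independent symbols. Each has density $1+\omega f_z$ for a known $\omega$ with $|\omega|\le1/4$.

For each symbol, draw $v$ uniformly and draw $\beta$ with probability $(1+\omega\beta)/2$. At an internal node, $\tau$ is uniform. At $(u,{\rm out})$, it must have mean $eF_z(u)$, where $e=\omega h/(1+\omega\beta)$ is known and $|e|\le h/3$.

Fix $u$, and let $e_1,\dots,e_{n_u}$ be the coefficients of the symbols at its output node. Let $\mathsf Q$ be the law of independent signs with these means. Draw $\boldsymbol\tau\sim\mathsf Q$, and put

$$p(\boldsymbol\tau)=\frac{\mathsf Q(\boldsymbol\tau)}{\mathsf Q(\boldsymbol\tau)+\mathsf Q(-\boldsymbol\tau)} .$$

Suppose we returned $F_z(u)\boldsymbol\tau$ with probability $p$, and its negative otherwise. The result would have the required law, because

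$$\mathsf Q(\boldsymbol\tau)p(\boldsymbol\tau)+\mathsf Q(-\boldsymbol\tau)(1-p(-\boldsymbol\tau))=\mathsf Q(\boldsymbol\tau).$$

Instead, return $\tilde F(u)\boldsymbol\tau$ with probability $2p-1/2$, clipped to $[0,1]$, and its negative otherwise. After averaging over the noise in $\tilde F(u)$, the two rules agree whenever $p\in[1/4,3/4]$.

We now bound the probability of clipping. The count $n_u$ is binomial with mean $2n/(mq)$. By the Chernoff bound, it is at most $\bar n=4n/(mq)+2\log m$, except with probability $m^{-2}$. For small $c_0$, we have $\bar nh^2\le1/(16\log m)$. In the sum

$$\log\frac p{1-p}=\sum_i\tau_i\log\frac{1+e_i}{1-e_i},$$

each term has absolute value at most $h$ and mean in $[0,h^2]$. By Hoeffding's inequality, the sum has absolute value at most $1<\log3$, except with probability $2m^{-2}$. The noises are independent across $u$. The simulated sample is therefore within total variation $3/m\le0.01$ of a true sample.

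Run the learner, and set $\hat F(u)=\operatorname{sign}\langle\varphi_*,\hat B\varphi_{u,\rm out}\rangle$. The corresponding entry of $B$ has sign $F_z(u)$ and magnitude at least $\rho h/(2\sqrt{mq})$. A loss of at most $\rho^2h^2/(200q)$ thus permits at most $0.02m$ wrong signs. Consequently,

$$\Pr[\hat F(u_*)\ne F_z(u_*)]\le0.1+0.02+0.01=0.13 .$$

Finally, replace the unavailable value $\tilde F(u_*)$ by a fair sign. This multiplies the probability of any outcome by at most two. The prediction error is then at most $0.26<1/3$. ∎

### D.4 Choice of the Parameters

Suppose that $\gamma\le\rho^2\nu/8$. Let $\kappa$ be the smallest power of two with $\rho^2\nu\kappa^2/8\ge\gamma$. Let $h$ be the largest power of two with

$$h^2\le\min\left\{\varepsilon/\kappa^2,\ c_0\min\{1,m/n\}/\log^2m\right\}.$$

All probabilities in the construction are then rational, with polynomial bit length. Take $c=c_1\nu/q$ for a small absolute constant $c_1$. Then $D=4mq\le m/c$, and Lemma 8 gives (ii). The threshold in Lemma 9 satisfies

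$$\frac{\rho^2h^2}{200q}\ge c\,\min\left\{\frac\varepsilon\gamma,\ \frac{\min\{1,m/n\}}{\log^2m}\right\}.$$

Suppose that (iii) failed on all these instances for all large $m$. Lemma 9 would give a predictor of size $m^{O(1)}$. As long as $k,q\le m$, its exponent depends only on $a$ and the learner. We show that each assumption excludes this. We may assume $\delta\le1$.

**Under Assumption A.** Put $m=N^{\lceil2/\delta\rceil}$. The predictor has size $N^{c'}$, with $c'$ independent of $s$. Choose $s$ from Assumption A for this exponent.

Take $m-1$ labeled points, and insert the fresh point at a uniform position, obtaining $\mathbf a_1,\dots,\mathbf a_m$. Use the program

$$w=1,\qquad\ell=s,\qquad i(u,t)=t,\qquad U_{u,t}(\zeta)=(\mathbf a_u)_\zeta .$$

When $z$ lists the elements of $S$, it computes their parity. The predictor therefore contradicts Assumption A. Here $k=sN\le m^\delta$ for large $N$, and $c$ depends only on $s$.

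**Under Assumption B.** Let the key have $s$ bits, so that $N=2$. We use Barrington's theorem [19]. For any $\mathsf{NC}^1$ function and any prescribed 5-cycle, it gives a polynomial-length product of permutations of five points, each determined by one input bit. The product equals that cycle on accepted inputs, and equals the identity otherwise.

The permutation $(12)(34)=(14523)(13245)^{-1}$ is a product of two 5-cycles. Concatenating two such products therefore gives $(12)(34)$ when $F_z(u)=-1$, and the identity otherwise.

Permutations act by signed permutation matrices on the ten vectors $e_i\wedge e_j$, $i<j$. Under this action, $(12)(34)$ negates $e_1\wedge e_2$. Hard-wiring each of the first $m$ inputs now gives a program of width $10$ and length $s^{O(1)}$ for the pseudorandom function.

Take $m$ to be a sufficiently large fixed power of $s$. Then $k=2s\le m^\delta$ and $c_1\nu/q\ge m^{-\delta}$. The predictor has size $s^{O(1)}$, and guesses an unqueried value with probability at least $2/3$. For a random function this probability is $1/2$, which contradicts Assumption B. ∎
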